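\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Covariate-Weighted Lasso Estimates for Sparse Logistic Regression: A Sharp Two-Thirds Barrier under Strong Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weights in $\ell_1$-penalized logistic regression are often computed from the covariates alone. We determine the best accuracy that any such weights can give. Consider a standard Gaussian design with $n$ observations, $p\gg n$ covariates and a $d$-sparse coefficient vector of Euclidean norm $B$, and put $\delta=d\log p/n$. Over all weights that are functions of the design and all tuning rules, the optimal error for the direction of the coefficient vector has exact order $\sqrt{\delta/B}+\delta^{2/3}$. The minimax rate is $\sqrt{\delta/B}+\delta$. Thus every covariate-weighted Lasso, including the ordinary one, is suboptimal once $B\gg\delta^{-1/3}$. The lower bound $\delta^{2/3}$ holds along the whole regularization path. Weights that use the responses remove the barrier: $k$ rounds of a truncated adaptive Lasso replace the exponent $2/3$ by $1-3^{-k}$, and $O(\log\log n)$ rounds attain the minimax rate without knowledge of $B$. The upper and lower bounds for both optimal rates agree up to absolute constants.
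\end{abstract}

\section{Introduction}

Classification problems in genomics and signal processing often involve many more covariates than observations, and only a few of the covariates matter. The usual method for such data is logistic regression with the Lasso penalty of \cite{Tib96}. Given row vectors $X_i\in\R^p$ and responses $Y_i\in\{-1,1\}$, the model is
\begin{equation}\label{model}
P(Y_i=1\mid X_i)=\sigma(X_i\beta^*),\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad i=1,\dots,n.
\end{equation}
We write $\beta^*=Bu$ with $\|u\|_2=1$. The direction $u$ determines the Bayes classifier, and $B$ is the signal strength. When $u$ has at most $d$ non-zero entries, the natural measure of difficulty is $\delta=d\log p/n$.

Oracle inequalities for this method go back to \cite{Bunea} and \cite{Geer}. Several authors let the penalty vary between coordinates. \cite{Kwemou} derives weights from Bernstein's inequality. \cite{Huang} derive them from McDiarmid's inequality and point out that optimal weights are hard to find. These weights depend only on the covariates, and they give errors of order $\sqrt\delta$ when the signal is bounded. The simulations of \cite{Huang}, however, use Gaussian covariates with $\|\beta^*\|_2\ge30$ and $n=100$, so the responses are almost deterministic. In those experiments the covariate weights beat the adaptive Lasso, whose weights use the responses. This suggests a question: \emph{how accurate can the weighted Lasso be for a strong signal, if its weights may be any function of the design but may not use the responses?}

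Strong signals make the direction easier to estimate. Without sparsity, the optimal rate under a Gaussian design is $\sqrt{p/(nB)}$ when $n\gtrsim Bp$, and the maximum likelihood estimator attains it; see \cite{Hsu} and \cite{Chardon}, and also \cite{Kuch} and \cite{Chen}. With sparsity, \cite{Mats} obtain $\sqrt{\delta/B}+\delta$ up to logarithmic factors by iterative hard thresholding. For the logistic Lasso, the guarantees we know of, such as those of \cite{Alquier}, get worse as the bound on the signal grows. The closest lower bound is due to \cite{Stoj}. They show that for noiseless labels the maximum $\ell_1$-margin classifier, which is the end point of the unweighted path, has error $(\|u\|_1^2/n)^{1/3}$ up to logarithms. Their result does not cover the rest of the path or other weights. In linear regression, \cite{ZWJ} and \cite{Pathak} prove lower bounds that hold for every tuning parameter, but these rely on ill-conditioned designs.

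We answer the question for the standard Gaussian design. The contributions are as follows.
\begin{itemize}
\item For arbitrary weights computed from the design, there is a sparse signal for which no point of the regularization path has error of smaller order than $\delta^{2/3}$.
\item An oracle inequality, uniform over a large class of weights, shows that this bound is attained. The exact rate for the covariate-weighted Lasso is $\sqrt{\delta/B}+\delta^{2/3}$, which is minimax only when $B\lesssim\delta^{-1/3}$.
\item Truncated adaptive weights give the exponents $2/3,\ 8/9,\ 26/27,\dots$ in successive rounds. They reach the minimax rate with no logarithmic loss and no sample splitting.
\end{itemize}

Section 2 states the oracle inequality and the lower bound. Section 3 treats particular weights, including those that use the responses. Section 4 contains the proofs and Section 5 is a summary.

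\section{Weighted Lasso Estimates and Sharp Error Bounds}

\subsection{$\ell_1$-penalized logistic regression with a strong signal}

Let $\rho(t)=\log(1+e^{-t})$. For positive weights $W=\mathrm{diag}(w_1,\dots,w_p)$ and $\lambda>0$, a weighted Lasso estimate $\hat\beta$ is a minimizer of
\begin{equation}\label{lasso}
Q_\lambda(\beta)=\frac1n\sum_{i=1}^n\rho(Y_iX_i\beta)+\lambda\|W\beta\|_1 .
\end{equation}
In terms of the score $S(\beta)=n^{-1}\sum_i\sigma(-Y_iX_i\beta)Y_iX_i^T$, the KKT conditions are
\begin{equation}\label{kkt}
|S_j(\hat\beta)|\le\lambda w_j,\qquad \hat\beta_jS_j(\hat\beta)=\lambda w_j|\hat\beta_j|,\qquad j=1,\dots,p.
\end{equation}
There is always a minimizer with at most $n$ non-zero entries, because the active columns at an extreme point of the solution set are linearly independent (compare \citealp{Tib13}). If the minimizer is not unique, $\hat\beta$ denotes any one with at most $n$ non-zero entries.

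We measure accuracy by
\[
\err(\beta)=\bigl\|\beta/\|\beta\|_2-u\bigr\|_2,\qquad \err(0)=1.
\]
For standard Gaussian covariates and $\beta\ne0$, this is within a constant factor of the probability that the classifier given by $\beta$ disagrees with the Bayes classifier. Rescaling an estimate does not change it.

\subsection{Oracle inequality and lower bound}

Let $\mathcal U_d$ be the set of unit vectors with at most $d$ non-zero entries, and let $H$ be the support of $u$. Throughout,
\[
L=\log p,\qquad \delta=dL/n .
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences. We allow $B=\infty$, which means $Y_i=\mathrm{sign}(X_iu)$.

\begin{itemize}
\item \textbf{Assumption 1}: The observations are independent and follow \eqref{model}, with $X_i\sim N(0,I_p)$, $u\in\mathcal U_d$ and $d\ge2$.
\item \textbf{Assumption 2}: $p\ge\max(C_0n,d^2)$ and $\delta\le L^{-72}$, where $C_0$ is a sufficiently large absolute constant.
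\end{itemize}

Under Assumption 1 the covariance matrix is the identity, so the Stabil Condition of \cite{Bunea} holds with constant one and no slack. Assumption 2 holds for large $n$ if, for example, $p=n^2$ and $d\le n^{0.99}$. We have not optimized the exponent $72$.

\begin{definition}
Weights are \emph{admissible} if $0<w_j\le1$ for all $j$, and $w_j\ge1/2$ for all but at most $2d$ indices.
\end{definition}

We choose the tuning parameter from the data, in the spirit of the scaled Lasso of \cite{Sun}. Let $A$ be a large absolute constant. For $\alpha\in\{2^{-4},2^{-5},\dots\}$ with $\alpha\ge A\delta$, put
\begin{equation}\label{tune}
\lambda_\alpha=A\sqrt{\alpha L/n},\qquad
\hat\alpha=\min\Bigl\{\alpha:\ \min_\beta Q_{\lambda_\alpha}(\beta)\le\alpha/8\Bigr\},\qquad
\hat\lambda=\lambda_{\hat\alpha},
\end{equation}
with $\hat\alpha=1/16$ if no value qualifies. The rule uses $d$ but not $B$.

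\begin{theorem}\label{upper}
There are absolute constants $A,C,c_0$ with the following property. Suppose that Assumption 1 holds, $n\le p$, $\delta\le c_0$ and $2^{12}\le B\le\infty$. With probability at least $1-1/p$, simultaneously for all admissible weights, the estimate tuned by \eqref{tune} satisfies
\begin{equation}\label{oracle}
\err(\hat\beta)\le C\left\{\sqrt{\frac\delta B}+\delta+\delta^{2/3}\left(\frac{\|Wu\|_1}{\sqrt d}\right)^{1/3}\right\}.
\end{equation}
\end{theorem}

Since $\|Wu\|_1\le\sqrt d$, the last term is at most $\delta^{2/3}$. Our main result is that no use of the design can improve on this.

\begin{theorem}\label{lower}
Suppose that Assumptions 1 and 2 hold and $0<B\le\infty$. Let $w=w(X)\in(0,\infty)^p$ be any measurable function of the design matrix, and put $w_{\min}=\min_jw_j$. There is $u\in\mathcal U_d$ such that, with probability at least $0.9$, the following hold simultaneously for all $\lambda>0$.
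\begin{enumerate}
\item $\err(\hat\beta)\ge c\,\delta^{2/3}$.
\item $\err(\hat\beta)\ge c\min\{\lambda w_{\min}\sqrt d,\ \delta^{1/2}L^{-3}\}$.
\item If $\err(\hat\beta)\le c\,\delta^{1/2}L^{-3}$, then $\|\hat\beta\|_2\le CL^2\delta^{-1/3}$.
\end{enumerate}
\end{theorem}

\textbf{Remark 1}: Each weight may depend on all columns of $X$, and on $B$ and $d$. Since the theorem is uniform in $\lambda$, it covers cross-validation, oracle tuning and any normalization of the weights. By part 3, when $B\gg L^2\delta^{-1/3}$, every point of the path with an accurate direction is much shorter than $\beta^*$.

\textbf{Remark 2}: Here is an informal account of the exponent, for $B=\infty$, equal weights and $\|u\|_1\asymp\sqrt d$. Along the ray $ru$ the loss is about $1/r$ and the penalty is about $\lambda r\sqrt d$. The fitted length therefore satisfies $\lambda\sqrt d\approx r^{-2}$. About $n/r$ observations have appreciable residuals, so keeping the null coordinates out requires $\lambda\sqrt d\gtrsim\sqrt{\delta/r}$. Hence $r\lesssim\delta^{-1/3}$, and the angular bias $\lambda\sqrt d$ is at least of order $\delta^{2/3}$. The proof must also exclude smaller values of $\lambda$, and weights designed to anticipate the null scores.

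For an estimator $\tilde\beta$, let $\mathcal R(\tilde\beta)$ be the supremum over $u\in\mathcal U_d$ of the median of $\err(\tilde\beta)$. Let $\mathcal C$ be the class of weighted Lasso estimates in which $w$ is any function of $X$ and $\lambda$ is any function of $(X,Y)$.

\begin{corollary}\label{rates}
Under Assumptions 1 and 2, uniformly in $2^{12}\le B\le\infty$,
\[
\inf_{\hat\beta\in\mathcal C}\mathcal R(\hat\beta)\asymp\sqrt{\delta/B}+\delta^{2/3},
\qquad
\inf_{\text{all }\tilde\beta}\mathcal R(\tilde\beta)\asymp\sqrt{\delta/B}+\delta .
\]
The two rates have the same order if and only if $B=O(\delta^{-1/3})$.
\end{corollary}

\section{Covariate-dependent and Response-dependent Weights}

\cite{Huang} compare four types of weights. Up to a common factor, $w_j$ is
\begin{itemize}
\item[-] Type I: the largest absolute entry of the $j$th column;
\item[-] Type II: the root mean square of the $j$th column;
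\item[-] Type III: the inverse sample variance of the $j$th column;
\item[-] Type IV: the inverse absolute value of a pilot Lasso coefficient, as in \cite{Zou}.
\end{itemize}
Theorem~\ref{lower} applies to the first three types and to the weights of \cite{Kwemou}. Constant weights are admissible, so none of these improves on the worst-case rate of the ordinary Lasso tuned by \eqref{tune}. The level of the penalty does matter. The McDiarmid calibration $\lambda w_j=\max_i|X_{ij}|\sqrt{2\log(2p)/n}$ gives $\lambda w_{\min}\ge\sqrt{L/n}$ with high probability. By part 2 of Theorem~\ref{lower}, its worst-case error is at least $c\sqrt\delta/L^3$, however strong the signal.

Type IV weights can make $\|Wu\|_1$ small, and so they can cross the barrier. We truncate them and iterate, following the reweighting idea of \cite{CWB} and \cite{TZhang}. Start with $w_j^{(1)}=1$. In round $k$, let $\hat\beta^{(k)}$ be the estimate with weights $w^{(k)}$ and tuning \eqref{tune}, and put $\hat u^{(k)}=\hat\beta^{(k)}/\|\hat\beta^{(k)}\|_2$, with $0/0=0$. Let $t_k$ be the maximum of $1/n$ and the $2d$th largest of the numbers $|\hat u^{(k)}_j|$. The next weights are
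\begin{equation}\label{reweight}
w_j^{(k+1)}=\frac{t_k}{\max\{t_k,|\hat u_j^{(k)}|\}} .
\end{equation}

\begin{theorem}\label{iterate}
Under the conditions of Theorem~\ref{upper}, with probability at least $1-1/p$,
\[
\err(\hat\beta^{(k)})\le C\Bigl(\sqrt{\delta/B}+\delta^{\,1-3^{-k}}\Bigr)\qquad\text{for all }k\ge1 .
\]
In particular, $\err(\hat\beta^{(k)})\le C(\sqrt{\delta/B}+\delta)$ as soon as $3^k\ge\log(1/\delta)$.
\end{theorem}

One reweighting already beats every covariate-weighted Lasso by a power of $\delta$ when $B$ is large. All rounds use the same sample, and each solves $O(\log n)$ convex problems of the form \eqref{lasso}. The analysis works in narrower and narrower bands around the decision boundary, which resembles margin-based learning of halfspaces \citep{CZhang}.

\section{Proofs}

We use Chernoff's, Hoeffding's and McDiarmid's inequalities, symmetrization and contraction, and the following Gaussian facts; see \cite{BLM} and \cite{Ver}. A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\Lambda x$ with probability at most $e^{-x^2/2}$. The operator norm of a standard Gaussian $k\times l$ matrix exceeds $\sqrt k+\sqrt l+x$ with probability at most $e^{-x^2/2}$. By Slepian's inequality, increasing the correlations of a centered Gaussian vector $z$ with unit variances does not decrease $P(\max_kz_k\le x)$.

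For a vector $h$ and an index set $J$, the vector $h_J$ equals $h$ on $J$ and zero elsewhere. We write $x_-=\max(-x,0)$ and denote the $j$th column of $X$ by $X_{\cdot j}$.

\subsection{Preliminary bounds}

As in \cite{Stoj} and \cite{Chardon}, we treat the direction $u$ and its orthogonal complement separately. Write
\[
Y_iX_i^T=T_iu+\xi_i,\qquad T_i=Y_iX_iu,\qquad V(r)=\sum_i\sigma(-rT_i)\xi_i .
\]
By symmetry, $Y_i$, $T_i$ and $\xi_i$ are independent, $Y_i$ is a uniform sign, and $\xi_i\sim N(0,I_p-uu^T)$. The density of $T_i$ is $\sqrt{2/\pi}\,e^{-t^2/2}\sigma(Bt)$. It is at least $0.24$ on $(0,1]$ and at most $\min(1,e^{Bt})$ everywhere. In particular,
\begin{equation}\label{mgf}
\E e^{-rT_i}\le2/r\qquad(0<r\le B/2).
\end{equation}
A \emph{slab} is a non-empty set of the form $\{i:T_i\text{ lies in a given interval}\}$. Let $\Psi$ be the class of functions $\psi:\R\to[0,1]$ for which every set $\{\psi>y\}$ is an interval.

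\begin{lemma}\label{basic}
Suppose that Assumption 1 holds, $n\le p$ and $\delta\le c$. With probability at least $1-p^{-5}$, we have $\sum_iT_i^2\le2n$ and the following.

(a) For all $\psi\in\Psi$, $\ \frac12n\E\psi(T_1)-CL\le\sum_i\psi(T_i)\le2n\E\psi(T_1)+CL$.

(b) For all $\psi\in\Psi$, all $k\ge1$ and all $v\in\mathcal U_k$,
\[
\Bigl\|\sum_i\psi(T_i)\xi_i\Bigr\|_\infty^2\le CL\sum_i\psi(T_i),\qquad
\sum_i\psi(T_i)(\xi_i^Tv)^2\le C\Bigl(\sum_i\psi(T_i)+kL\Bigr).
\]

(c) For all slabs $I$ and all $h\perp u$, with $\Delta=C\sqrt{L/|I|}\,\|h\|_1$,
\[
\Bigl|\frac1{|I|}\sum_{i\in I}\xi_i^Th\Bigr|\le\Delta,\qquad
\frac1{|I|}\sum_{i\in I}(\xi_i^Th)_-\ge0.39\|h\|_2-\Delta .
\]

(d) For all $r\in\{1,2,4,\dots\}$ with $r\le\min(n,B/2)$, $\ \sum_i\rho(rT_i)\le2n/r+10L$.
\end{lemma}

\begin{proof}
The first claim is a $\chi^2_n$ tail bound. For (a), apply Chernoff's inequality to the $O(n^2)$ intervals whose end points are $i/n$-quantiles of $T_1$. Any other interval lies between two of these whose probabilities differ by at most $2/n$. This proves (a) for indicators of intervals. The identity $\psi=\int_0^1 1\{\psi>y\}\,dy$ gives the general case.

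For (b) and (c), condition on the $T_i$. There are at most $n^2$ slabs. Gaussian tail and operator norm bounds, with a union bound over slabs, coordinates and supports, give (b) for indicators. Integrating over $y$ gives (b) in general, with Jensen's inequality used for the first bound. The first part of (c) follows from (b). For the second part, consider
\[
\sup_{h\perp u,\ \|h\|_1\le1}\ \sum_{i\in I}\Bigl\{\|h\|_2/\sqrt{2\pi}-(\xi_i^Th)_-\Bigr\}.
\]
By symmetrization and contraction its mean is at most $C\E\|\sum_{i\in I}\xi_i\|_\infty\le C\sqrt{|I|L}$. It is $\sqrt{|I|}$-Lipschitz in $(\xi_i)$, so concentration and a union bound give (c).

Finally, \eqref{mgf} gives $\E\exp\{\sum_i\rho(rT_i)\}\le(1+2/r)^n$, and Markov's inequality gives (d).
\end{proof}

\subsection{The Proof of Theorem~\ref{upper}}

We work on the event of Lemma~\ref{basic}, which does not involve the weights. We take $A$ large and then $c_0$ small. Fix admissible weights and let $U=H\cup\{j:w_j<1/2\}$, so that $|U|\le3d$.

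\subsubsection*{Step 1: The order of the tuning parameter}

Put
\[
\alpha_0=\max\Bigl\{A\delta,\ 128/B,\ \bigl(2^{10}A\sqrt{L/n}\,\|Wu\|_1\bigr)^{2/3}\Bigr\}.
\]
Since $\|Wu\|_1\le\sqrt d$, we have $\alpha_0\le1/32$. Take a grid value $\alpha\in[\alpha_0,2\alpha_0]$ and let $r=64/\alpha\le\min(n,B/2)$. By Lemma~\ref{basic}(d),
\[
Q_{\lambda_\alpha}(ru)\le\frac2r+\frac{10L}n+\lambda_\alpha r\|Wu\|_1\le\frac\alpha{32}+\frac\alpha{32}+\frac\alpha{16}=\frac\alpha8 .
\]
Thus the set in \eqref{tune} is not empty, and $\hat\alpha\le2\alpha_0$.

\subsubsection*{Step 2: The penalty dominates the noise}

Now let $\alpha=\hat\alpha$ and $\lambda=\hat\lambda$. Decompose the estimate as
\begin{equation}\label{decomp}
\hat\beta=ru+h,\qquad h\perp u,\qquad \eta=\|h\|_2,\qquad x_i=\xi_i^Th=Y_iX_ih .
\end{equation}
Since $Q_\lambda(\hat\beta)\le\alpha/8$ and $h_{U^c}=\hat\beta_{U^c}$, we have $\|h\|_1\le\sqrt{3d}\,\eta+\alpha/(4\lambda)$.

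We claim that $I=\{i:rT_i\le1\}$ has fewer than $n\alpha$ elements. Suppose not. Then $I$ is a slab, and in Lemma~\ref{basic}(c) we have $\Delta\le C\eta/\sqrt A+C/A\le(\eta+1)/10$. Since $\rho$ is decreasing,
\[
\frac1{|I|}\sum_{i\in I}\rho(1+x_i)\le\frac n{|I|}Q_\lambda(\hat\beta)\le\frac18 .
\]
The inequality $\rho(1+x)\ge x_--1$ and Lemma~\ref{basic}(c) now give $\eta\le5$, hence $\Delta\le1$. By Jensen's inequality the left side is then at least $\rho(2)>1/8$. This contradiction proves the claim.

By Lemma~\ref{basic}(a), more than $n/16$ of the $T_i$ lie in $[0,1]$, so the claim forces $r>1$. The same lemma for the interval $[0,1/r]$ gives $n/r\le Cn\alpha$. Therefore
\[
\sum_i\sigma(-rT_i)\le|I|+\sum_ie^{-r|T_i|}\le n\alpha+4n/r+CL\le Cn\alpha .
\]
These constants do not depend on $A$. For large $A$, Lemma~\ref{basic}(b) gives $\|V(r)\|_\infty\le n\lambda/4$.

\subsubsection*{Step 3: The cone condition and the error bound}

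Let $D(t,x)=\rho(t+x)-\rho(t)+\sigma(-t)x\ge0$. From $Q_\lambda(\hat\beta)\le Q_\lambda(ru)$ and Step 2,
\[
\frac1n\sum_iD(rT_i,x_i)\le\frac\lambda4\|h\|_1+\lambda\|h_U\|_1-\frac\lambda2\|h_{U^c}\|_1
=\frac{5\lambda}4\|h_U\|_1-\frac\lambda4\|h_{U^c}\|_1 .
\]
It follows that
\begin{equation}\label{cone}
\|h\|_1\le6\sqrt{3d}\,\eta,\qquad \frac1n\sum_iD(rT_i,x_i)\le3\lambda\sqrt d\,\eta .
\end{equation}
By Lemma~\ref{basic}(a) and (c), there is a constant $C_1$ such that for every $\tau\in[C_1\delta,1]$ the slab $I_\tau=\{i:0\le T_i\le\tau\}$ satisfies
\begin{equation}\label{slab}
|I_\tau|\ge n\tau/10,\qquad \frac1{|I_\tau|}\sum_{i\in I_\tau}(x_i)_-\ge\eta/3 .
\end{equation}

We may assume $\eta>0$. Let $\theta=\eta/r$, the tangent of the angle between $\hat\beta$ and $u$. Choose $\tau=1/r$ if $\eta\le12$, and $\tau=\min(\theta,1)/12$ otherwise. If $\tau<C_1\delta$, then $\min(\theta,1)\le12C_1\delta$. If $\tau\ge C_1\delta$, we use \eqref{slab} together with
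\[
D(t,x)\ge\int_0^{x_-}\{\sigma(y-t)-\sigma(-t)\}\,dy .
\]

\emph{Case $\eta\le12$.} On $I_\tau$ we have $t=rT_i\in[0,1]$, so the integrand is at least $\sigma'(1)\min(y,1)$. By Jensen's inequality, the average of $D(rT_i,x_i)$ over $I_\tau$ is at least $c\eta^2$. Then \eqref{cone} gives $c\eta^2/r\le3\lambda\sqrt d\,\eta$.

\emph{Case $\eta>12$.} On $I_\tau$ we have $t\ge0$ and $t+1\le\eta/6$. The integrand is at least $\sigma(1)-1/2$ for $y\ge t+1$, so $D(rT_i,x_i)\ge c\{(x_i)_--\eta/6\}$. Then \eqref{cone} gives $c\tau\eta\le3\lambda\sqrt d\,\eta$.

In all cases $\err(\hat\beta)\le2\min(\theta,1)\le C(\lambda\sqrt d+\delta)\le C\sqrt{\alpha_0\delta}$. This is \eqref{oracle}. \qed

\subsection{The Proof of Theorem~\ref{lower}}

We may assume that $d$ is even, since replacing $d$ by $d-1$ changes only the constants. In this proof, $o(1)$ is a quantity that tends to zero uniformly as $C_0\to\infty$. Put
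\[
\epsilon=10^{-3},\quad\gamma=L^{-1/2},\quad\theta_0=\delta^{1/2}L^{-3},\quad R=L^2\delta^{-1/3},\quad N=\lceil n\delta^{1/2}\rceil .
\]
Assumption 2 gives
\begin{equation}\label{sizes}
dL\le N\delta^{1/2},\qquad N\le2p^{3/4}L^{1/2},\qquad \frac n{1+R}\ge\frac{NL^{10}}4 .
\end{equation}
The grid $\mathcal G=\{(1+L^{-2})^i-1:i=0,1,\dots\}\cap[0,R]$ has at most $3L^3$ points. On the event of Lemma~\ref{basic}, for $0\le t\le R$,
\begin{equation}\label{sums}
\sum_ie^{-t|T_i|}\le\frac{Cn}{1+t},\qquad
\sum_iT_i^2e^{-t|T_i|}\le\frac{Cn}{(1+t)^3},\qquad
s(t)^2:=\sum_i\sigma(-tT_i)^2\ge\frac{cn}{1+t}.
\end{equation}
The first and third bounds follow from part (a) and \eqref{sizes}. For the second, use $\sum_iT_i^2\le2n$ when $t\le1$, and $T^2e^{-t|T|}\le Ct^{-2}e^{-t|T|/2}$ when $t>1$.

We draw the signal at random. Fix $K=\lfloor p/d\rfloor$ disjoint blocks $H_1,\dots,H_K$ of $d$ coordinates, and divide each block into ordered pairs. Let $\phi$ be uniform on $[\pi/8,3\pi/8]$ and independent of $X$. Let $u^k$ equal $\sqrt{2/d}\,(\cos\phi,\sin\phi)$ on every pair of $H_k$, and zero elsewhere. Given $(X,\phi)$, generate independent response vectors $Y^1,\dots,Y^K$ from the parameters $Bu^1,\dots,Bu^K$. Finally, draw an independent uniform index $\bar k$, and set $u=u^{\bar k}$, $H=H_{\bar k}$ and $Y=Y^{\bar k}$.

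It suffices to prove the three conclusions with probability at least $0.9$ for this random $u$. Given $\phi$, the blocks of columns together with their own responses are mutually independent, and they are independent of the remaining columns.

\subsubsection*{Step 1: The weights cannot anticipate the null scores}

Let $T_i^k$ and $s_k(t)$ be the quantities defined above for the signal $u^k$. For $t\in\mathcal G$, define a unit vector $v_k(t)\in\R^n$ and the standardized scores by
\[
v_{ki}(t)=Y_i^k\sigma(-tT_i^k)/s_k(t),\qquad z_{kj}(t)=X_{\cdot j}^Tv_k(t).
\]
Put $q(b)=e^{-b^2/2}$. Since $NL^4<p$, there is a unique $\mu=\mu(X)>0$ with
\begin{equation}\label{mu}
\sum_{j=1}^pq(\mu w_j)=NL^4 .
\end{equation}
The next lemma shows that $\mu$ is a critical penalty level for most blocks, however the weights depend on $X$.

\begin{lemma}\label{counts}
With probability $1-o(1)$, for $k=\bar k$ and all $t\in\mathcal G$,
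\begin{align}
\#\{j\notin H_k:\ |z_{kj}(t)|>\mu w_j-\gamma\}&\le NL^8,\label{few}\\
\#\{j\notin H_k:\ z_{kj}(t)>\mu w_j+2\gamma\}&\ge N.\label{many}
\end{align}
\end{lemma}

\begin{proof}
We first prove three properties that do not involve the weights. The last two are the familiar degree and expansion properties of random bipartite graphs, here with weakly dependent edges. We condition on $\phi$ throughout and suppress $t$. Call $b$ a \emph{level} if $b\in\{0,\gamma,2\gamma,\dots\}$ and $b\le2\sqrt L$. There are at most $2L+1$ levels, and each satisfies $q(b)\le Cq(b+5\gamma)$.

\emph{Near orthogonality.} By \eqref{sizes} and \eqref{sums}, with probability at least $1-p^{-4}$ we have $s_k^2\ge L^8$ for all $k$ and $t$. In that case $\|v_k\|_\infty\le L^{-4}$. For $l\ne k$, the signs $Y_i^k$ are independent and uniform given $T^k$ and $v_l$. Hoeffding's inequality bounds the conditional probability of $|v_k^Tv_l|>L^{-3}$ by $2e^{-L^2/2}$. Hence, with probability $1-o(1)$,
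\begin{equation}\label{orth}
|v_k^Tv_l|\le L^{-3}\qquad\text{for all }k\ne l\text{ and all }t\in\mathcal G.
\end{equation}

\emph{No column is large for too many blocks.} Fix $j$, $t$ and a level $b$. Let $Z$ be the number of $k$ with $j\notin H_k$ and $|z_{kj}|>b$, and let $M=\lceil20L\rceil$. Condition on the blocks not containing $j$ and on their responses, and suppose that these blocks satisfy \eqref{orth}. A signed sum of $M$ of the $z_{kj}$ is then centered Gaussian with variance at most $M(1+ML^{-3})$. So $M$ specified scores all exceed $b$ in absolute value with probability at most
\[
2^M\exp\Bigl\{-\frac{Mb^2}{2(1+ML^{-3})}\Bigr\}\le\{4q(b)\}^M .
\]
Thus $\E\,Z(Z-1)\cdots(Z-M+1)\le\{4Kq(b)\}^M$, and Markov's inequality gives $P\{Z\ge8eKq(b)+2M\}\le e^{-M}$. By a union bound, with probability $1-o(1)$,
\begin{equation}\label{degree}
\#\{k:j\notin H_k,\ |z_{kj}|>b\}\le C\{Kq(b)+L\}\qquad\text{for all }j,t,b.
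\end{equation}

\emph{No large set of columns is small for too many blocks.} Put $M_b=\lceil L^2/q(b)\rceil$. Say that block $k$ \emph{misses} a set $J$ of columns if $J\cap H_k\ne\emptyset$ or $\max_{j\in J}z_{kj}\le b+3\gamma$. We claim that, with probability $1-o(1)$, for all $t$ and $b$,
\begin{equation}\label{expand}
\text{every set of $M_b$ columns is missed by fewer than $2M_b$ blocks.}
\end{equation}
At most $M_b$ blocks meet such a set $J$. So a violation gives a family $\mathcal K$ of $M_b$ blocks, all disjoint from $J$, with $z_{kj}\le b+3\gamma$ on $\mathcal K\times J$. Fix $\mathcal K$ and $J$. Condition on the blocks in $\mathcal K$ and on their responses, and suppose that they satisfy \eqref{orth}. Compare $(z_{kj})_{k\in\mathcal K}$ with $(L^{-3/2}g_0+\sqrt{1-L^{-3}}\,g_k)_{k\in\mathcal K}$, where the $g$'s are independent standard normal variables. For $j\in J$, Slepian's inequality gives
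\[
P\Bigl(\max_{k\in\mathcal K}z_{kj}\le b+3\gamma\Bigr)
\le P(g_0<-L)+P(g_0\le b+5\gamma)^{M_b}
\le e^{-L^2/2}+e^{-cL^{3/2}}\le p^{-20}.
\]
Here we used $P(g_0>b+5\gamma)\ge cq(b)/\sqrt L$. The columns in $J$ are conditionally independent, so the violation has conditional probability at most $p^{-20M_b}$. There are at most $p^{2M_b}$ choices of $(\mathcal K,J)$, and \eqref{expand} follows.

\emph{Conclusion.} Fix $X,Y^1,\dots,Y^K$ satisfying \eqref{degree} and \eqref{expand}. The weights are now fixed, while $\bar k$ is still uniform. For each $j$,
\[
\#\{k:j\notin H_k,\ |z_{kj}|>\mu w_j-\gamma\}\le C\{Kq(\mu w_j)+L\}.
\]
This is trivial if $\mu w_j<\gamma$. Otherwise apply \eqref{degree} at the largest level $b\le\mu w_j-\gamma$. Either $\mu w_j\le b+2\gamma$, or $b$ is the top level and $Kq(b)\le C$. Summing over $j$, the average over $k$ of the count in \eqref{few} is at most $C(NL^4+dL)\le CNL^4$. By Markov's inequality and $|\mathcal G|\le3L^3$, the probability that \eqref{few} fails for some $t$ is at most $C/L$.

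Next let $J_b=\{j:b\le\mu w_j<b+\gamma\}$. The indices outside these sets contribute at most $1/p$ to \eqref{mu}. Hence some level has $|J_b|q(b)\ge NL^3/3$, and then $M_b\le6|J_b|/(NL)$. Choose $2N$ disjoint subsets of $J_b$, each of size $M_b$. By \eqref{expand}, at most $4M_b$ blocks miss more than $N$ of these subsets. Every other block satisfies \eqref{many}, because $b+3\gamma>\mu w_j+2\gamma$ on $J_b$. The exceptional proportion is $4M_b/K\le48d/(NL)\le48\delta^{1/2}$, which remains $o(1)$ after a union bound over $\mathcal G$.
\end{proof}

\subsubsection*{Step 2: Further events and the KKT conditions}

Let $m$ be the $\lceil\epsilon p\rceil$th smallest weight. By \eqref{mu}, $\epsilon p\,q(\mu m)\le NL^4$. So \eqref{sizes} gives
\begin{equation}\label{mum}
\mu m\ge\sqrt L/2 .
\end{equation}
Each of the next three statements holds with probability $1-o(1)$.

First, by a union bound, every submatrix of $X$ with row set $I$ and column set $J$ satisfies
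\begin{equation}\label{op}
\|X_{I,J}\|_{\rm op}^2\le C(|I|+|J|)L .
\end{equation}

Second,
\begin{equation}\label{smallball}
\max_{j:\,w_j\le m}|X_{\cdot j}^Tv|\ge\epsilon\|v\|_2/4\qquad\text{for all }v\in\R^n .
\end{equation}
To see this, let $f(x)=\min\{1,(2-4|x|/\epsilon)_+\}$. For unit $v$ we have $\E f(X_{\cdot j}^Tv)\le0.4\epsilon$. Symmetrization, contraction and McDiarmid's inequality show that, with probability $1-o(1)$,
\[
\sup_{\|v\|_2=1}\frac1p\sum_jf(X_{\cdot j}^Tv)\le0.4\epsilon+\frac C\epsilon\sqrt{\frac np}+\frac\epsilon4<\epsilon .
\]
So for each unit $v$, fewer than $\epsilon p$ columns have $|X_{\cdot j}^Tv|\le\epsilon/4$. At least $\epsilon p$ columns have $w_j\le m$, and \eqref{smallball} follows.

Third, for all $t\in\mathcal G$ and $t\le r\le t':=t+(1+t)L^{-2}$,
\begin{equation}\label{noise}
\|V(r)-V(t)\|_\infty\le\gamma s(t),\qquad \|V_H(r)\|_2\le(2\sqrt d+L^{1/4})\,s(t).
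\end{equation}
Indeed, condition on $u$ and on $T_1,\dots,T_n$ satisfying \eqref{sums}. We have
\[
|V_j(r)-V_j(t)|\le\int_t^{t'}\Bigl|\sum_iT_i\sigma'(yT_i)\xi_{ij}\Bigr|\,dy .
\]
Since $\sigma'(x)\le e^{-|x|}$, the mean and the Lipschitz constant of the right side are both at most $C(t'-t)\sqrt{n/(1+t)^3}\le CL^{-2}s(t)$. Concentration and a union bound give the first inequality in \eqref{noise}. Also, $\|V_H(t)\|_2\le(\sqrt d+L^{1/4})s(t)$ except with probability $e^{-\sqrt L/2}$. A union bound over $\mathcal G$ and the first inequality give the second.

Finally, call a pair $(j,j')$ of $H$ \emph{skew} if $w_j\ge m$ and the angle between $(w_j,w_{j'})$ and $(\cos\phi,\sin\phi)$ is at least $\epsilon$. The variables $\bar k$ and $\phi$ are independent of $w$. So a uniformly chosen pair of $H$ fails to be skew with probability at most $4\epsilon+3\epsilon$. By Markov's inequality, with probability at least $1-14\epsilon$ there are at least $d/4$ skew pairs.

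All these events, together with those of Lemmas~\ref{basic} and \ref{counts}, hold with probability at least $0.9$. The rest of the proof is deterministic.

Fix $\lambda>0$ and an estimate $\hat\beta$. If $\err(\hat\beta)>\theta_0/2$, all three conclusions hold, because $\theta_0\ge\delta^{2/3}$. Otherwise, in the notation of \eqref{decomp}, we have $r>0$ and $\theta:=\eta/r\le2\,\err(\hat\beta)\le\theta_0$. Put
\[
\Gamma=\lambda m\sqrt d,\qquad a_i=\sigma(-rT_i-x_i).
\]
Since $m\ge w_{\min}$ and $\|\hat\beta\|_2\le2r$, it remains to prove
\begin{equation}\label{goal}
r\le R\qquad\text{and}\qquad\theta\ge c\max(\Gamma,\delta^{2/3}).
\end{equation}

On $H$ we have $u_j\ge1/(2\sqrt d)$. Hence at most $16\theta^2d\le d/8$ indices of $H$ have $\hat\beta_j<ru_j/2$, and at least $d/8$ skew pairs contain no such index. On each of these pairs, \eqref{kkt} says that $S(\hat\beta)$ equals $\lambda(w_j,w_{j'})$. This vector is at distance at least $\lambda m\sin\epsilon$ from every multiple of $(\cos\phi,\sin\phi)$. Since every product $\hat\beta_jS_j(\hat\beta)$ is non-negative, we obtain the first two of the inequalities
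\begin{equation}\label{three}
\hat\beta_H^TS(\hat\beta)\ge cr\Gamma,\qquad
\mathrm{dist}\bigl(S_H(\hat\beta),\R u\bigr)\ge c\Gamma,\qquad
n\Gamma\ge c\sqrt d\,\|a\|_2 .
\end{equation}
The third follows from \eqref{kkt} and \eqref{smallball} with $v=(Y_ia_i)_i$.

\subsubsection*{Step 3: An accurate estimate is short}

The vector $h$ has at most $n+d$ non-zero entries. By \eqref{op},
\begin{equation}\label{xnorm}
\max\{\|x\|_2,\|Xh_H\|_2\}\le C\sqrt{nL}\,\eta\le Cr\sqrt d\,L^{-2}.
\end{equation}
The first inequality in \eqref{three} gives
\[
cn\Gamma\le\sum_ia_iT_i+\|a\|_2\|Xh_H\|_2/r .
\]
Let $\tau=\{d/(nL)\}^{1/3}=\delta^{1/3}L^{-2/3}$, so that $L=o(n\tau)$. We split the sum into four parts.
\begin{itemize}
\item The terms with $T_i\le0$ are non-positive.
\item At most $3n\tau$ terms have $0<T_i\le\tau$, by Lemma~\ref{basic}(a). They contribute at most $\|a\|_2\sqrt{3d/L}$.
\item The terms with $\tau<T_i<2|x_i|/r$ contribute at most $2\|a\|_2\|x\|_2/r$.
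\item In the remaining terms, $T_i>\tau$ and $a_i\le e^{-rT_i/2}$.
\end{itemize}
By \eqref{xnorm}, all contributions containing $\|a\|_2$ are $o(1)\sqrt d\,\|a\|_2$. By the third inequality in \eqref{three}, they can be absorbed into the left side. Hence
\begin{equation}\label{radial}
c\|a\|_2\le n\Gamma\le C\sum_{T_i>\tau}T_ie^{-rT_i/2}\le\frac Cr\sum_{T_i>\tau}e^{-rT_i/4}.
\end{equation}

At least $cn\tau$ indices have $0\le T_i\le\tau/16$. By \eqref{xnorm}, at most $CdL^{-4}\tau^{-2}=Cn\tau L^{-3}$ indices have $|x_i|>r\tau/16$. So some index has $rT_i+x_i\le r\tau/8$, and $\|a\|_2\ge e^{-r\tau/8}/2$. Now \eqref{radial} gives $e^{r\tau/8}\le Cn/r$. Therefore $r\le16L/\tau\le R$, which is the first part of \eqref{goal}. Applying \eqref{sums} in \eqref{radial}, we also get
\begin{equation}\label{short}
\Gamma\le C/r^2 .
\end{equation}

Suppose that $\eta^2>\theta_0$. Then $r^2\theta^2>\theta$, so $\theta>r^{-2}\ge c\Gamma$. Also $\theta\ge\theta_0^{1/2}/R=\delta^{7/12}L^{-7/2}\ge\delta^{2/3}$. Thus \eqref{goal} holds in this case. From now on we assume $\eta^2\le\theta_0$, and the first inequality in \eqref{xnorm} gives
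\begin{equation}\label{xsmall}
\|x\|_2^2\le CNL^{-2}.
\end{equation}

\subsubsection*{Step 4: The penalty exceeds the critical level}

Let $\nu=n/(1+r)$, so that $\nu\ge NL^{10}/4$ by \eqref{sizes}. Define
\[
\kappa_i=\int_0^1\sigma'(rT_i+yx_i)\,dy,\qquad
F=n\{S(ru)-S(\hat\beta)\}=\sum_i\kappa_ix_iY_iX_i^T,\qquad
\mathcal D=h^TF=\sum_i\kappa_ix_i^2 .
\]
Then $\mathcal D\le\|x\|_2^2$. The set $I=\{i:|x_i|>1\}$ has at most $N$ elements by \eqref{xsmall}, and $\kappa_i\le e^{1-r|T_i|}+1\{i\in I\}$. Let $v$ be a unit vector supported on a set $J$ with $|J|\le\nu/L$. By Lemma~\ref{basic}(b), \eqref{sums} and \eqref{op},
\[
\sum_i\kappa_i(X_iv)^2\le2e\sum_ie^{-r|T_i|}\{T_i^2+(\xi_i^Tv)^2\}+\|X_{I,J}\|_{\rm op}^2\le C\nu .
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{stable}
\|F_J\|_2\le C\sqrt{\nu\mathcal D}\qquad\text{whenever }|J|\le\nu/L .
\end{equation}

Let $t$ be the largest point of $\mathcal G$ not exceeding $r$. Write $s=s(t)\ge c\sqrt\nu$ and $z_j=z_{\bar kj}(t)$. For $j\notin H$ we have $nS_j(ru)=V_j(r)$ and $V_j(t)=sz_j$. By \eqref{noise},
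\begin{equation}\label{nullscore}
|nS_j(ru)-sz_j|\le\gamma s\qquad(j\notin H).
\end{equation}

We claim that $n\lambda>s\mu$. This plays the role of the noise barrier of \cite{Bellec} in linear regression. If the claim fails, then \eqref{many}, \eqref{nullscore} and \eqref{kkt} give $N$ indices with $F_j\ge\gamma s$. By \eqref{stable} and \eqref{xsmall},
\[
c\sqrt{\nu N/L}\le\gamma s\sqrt N\le C\sqrt{\nu N}/L ,
\]
which is false for large $L$. This proves the claim, and \eqref{mum} gives
\begin{equation}\label{Gamma}
n\Gamma\ge\tfrac12s\sqrt{dL}\ge cn\sqrt{\delta/(1+r)} .
\end{equation}
Together, \eqref{short} and \eqref{Gamma} force $r\le C\delta^{-1/3}$. Substituting this in \eqref{Gamma}, we get $\Gamma\ge c\delta^{2/3}$.

\subsubsection*{Step 5: The penalty rotates the estimate}

Let $J=H\cup\{j\notin H:|z_j|>\mu w_j-\gamma\}$. By \eqref{few}, $|J|\le d+NL^8\le\nu/L$. For $j\notin J$, \eqref{nullscore} and $n\lambda>s\mu$ give $|S_j(ru)|\le\lambda w_j$. For these indices $h_j=\hat\beta_j$, so \eqref{kkt} gives $h_jF_j\le0$. By \eqref{stable},
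\[
\mathcal D\le h_J^TF_J\le C\eta\sqrt{\nu\mathcal D},\qquad\text{hence}\qquad\mathcal D\le C\nu\eta^2 .
\]
A second use of \eqref{stable} gives $\|F_H\|_2\le C\nu\eta\le Cn\theta$. The vector $nS_H(\hat\beta)$ differs from $V_H(r)-F_H$ by a multiple of $u$. By \eqref{three}, \eqref{noise} and \eqref{Gamma},
\[
cn\Gamma\le\|F_H\|_2+\|V_H(r)\|_2\le Cn\theta+(2\sqrt d+L^{1/4})s\le Cn\theta+o(1)\,n\Gamma .
\]
Thus $\theta\ge c\Gamma\ge c\delta^{2/3}$. This proves \eqref{goal} and the theorem. \qed

\subsection{The Proof of Theorem~\ref{iterate}}

The weights \eqref{reweight} are admissible, since fewer than $2d$ of them differ from one. Theorem~\ref{upper} therefore applies to all rounds on a single event. Write $\err_k=\err(\hat\beta^{(k)})$. At least $d$ of the $2d$ largest entries of $|\hat u^{(k)}|$ lie outside $H$, so $t_k\le\err_k/\sqrt d+1/n$. Hence
\[
\|W^{(k+1)}u\|_1\le\sum_{j\in H}\bigl(w_j^{(k+1)}|\hat u_j^{(k)}|+|\hat u_j^{(k)}-u_j|\bigr)
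\le dt_k+\sqrt d\,\err_k\le\sqrt d\,(2\,\err_k+\delta).
\]
Put $\omega=\sqrt{\delta/B}+\delta$ and $\err_0=1$. By \eqref{oracle}, there is a constant $C_2$ with
\[
\err_{k+1}\le C_2\bigl(\omega+\delta^{2/3}\err_k^{1/3}\bigr)\qquad(k\ge0).
\]
Choose $C_3\ge1$ with $C_2(1+C_3^{1/3})\le C_3$. Since $\delta^{2/3}\omega^{1/3}\le\omega$, induction gives $\err_k\le C_3(\omega+\delta^{1-3^{-k}})$. Finally, $\delta^{-3^{-k}}\le e$ when $3^k\ge\log(1/\delta)$. \qed

\subsection{Proof of Corollary~\ref{rates}}

For large $C_0$, Assumption 2 implies $\delta\le c_0$. The upper bounds follow from Theorem~\ref{upper} with constant weights and from Theorem~\ref{iterate}. In view of Theorem~\ref{lower}, it remains to show that every estimator has $\mathcal R\ge c(\sqrt{\delta/B}+\delta)$. We use a standard Fano argument; see \cite{Hsu} for the dense case.

We use the sparse Varshamov--Gilbert lemma \citep{Rig}, together with $p\ge d^2$. It gives a set $\mathcal V\subset\mathcal U_{d-1}$ of vectors orthogonal to the first basis vector $e_1$, with mutual distances at least $1/2$ and $\log|\mathcal V|\ge c_1dL$. Put
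\[
\theta=c_2\max\{\sqrt{\delta/B},\delta\},\qquad u_v=\sqrt{1-\theta^2}\,e_1+\theta v\quad(v\in\mathcal V).
\]
We bound the Kullback--Leibler divergence of one observation under $Bu_v$ from a reference model that does not depend on $v$.

If $B\theta<2$, take the reference parameter $Be_1$. The log-likelihood is $Y_1X_1\beta/2-\log\{2\cosh(X_1\beta/2)\}$. The expectation of its second term depends only on $\|\beta\|_2$. So the divergence equals $\frac12B(1-\sqrt{1-\theta^2})\E T_1\le B\theta^2$.

If $B\theta\ge2$, take the reference parameter $e_1/\theta$. We have $Y_1X_1e_1/\theta=rT_1+g$, where $r=\sqrt{1-\theta^2}/\theta\le B/2$ and $g$ is an independent standard normal variable. The divergence is at most the expected loss of the reference model. By \eqref{mgf}, this is $\E\rho(rT_1+g)\le\E e^{-rT_1-g}\le7\theta$.

In both cases the divergence is at most $7\min(B\theta^2,\theta)\le7c_2\delta$, for $c_2\le1$. By Fano's inequality, every rule for identifying a uniform $v\in\mathcal V$ fails with probability at least
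\[
1-\frac{7c_2dL+\log2}{c_1dL}\ge0.9,
\]
when $c_2$ is small and $C_0$ is large. An estimate with error below $\theta/4$ identifies $v$. Hence $\mathcal R\ge\theta/4$. \qed

\section{Summary}

For sparse logistic regression with a standard Gaussian design, the best direction error of a covariate-weighted Lasso is $\sqrt{\delta/B}+\delta^{2/3}$. The penalty needed to exclude null covariates also limits the length of the estimate, and weights that do not use the responses cannot separate these two effects. Truncated adaptive weights can separate them, and they reach the minimax rate after $O(\log\log n)$ rounds.

The lower bound concerns minimizers of \eqref{lasso} with at most $n$ non-zero entries, and it makes no claim about other convex programs. The constants are large, so the results describe rates and do not rank the weights at small sample sizes. We have shown that the first exponent $2/3$ and the limiting exponent $1$ are sharp. The intermediate exponents $8/9,26/27,\dots$ are proved only as upper bounds.

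\end{document}
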